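\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question}{Question}
\newtheorem*{takeaway}{Takeaway}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\aff}{\mathrm{aff}}
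\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Learning a Superposition of Features without Separation\\ and with Optimal Noise Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic model for features in superposition is a function on $\R^d$ of the form
\[
f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x),
\]
with unknown unit directions $v_i$ and unknown $L$-Lipschitz responses $\sigma_i$. Liu (2025) showed that such a function can be learned from queries in polynomial time, to uniform accuracy $\eps'$ on a ball of radius $R$. His theorem needs the directions to be pairwise separated, and it needs the oracle error to be below a small inverse polynomial in all the parameters, including the dimension and the separation.

We remove the separation assumption and determine the right noise level. Our algorithm works for arbitrary directions, tolerates adversarial error $\Omega(\eps'/n)$ in every answer, runs in polynomial time, and outputs a sum of at most $n$ features. It makes $d\cdot\poly(n,LR/\eps',\log d)$ nonadaptive queries. We prove that an algorithm with polynomially many queries can improve on this noise tolerance by at most a constant factor. An isolated feature can be extracted even at noise level $\Omega(\eps')$, however many other features there are. The method averages $f$ along lines against a Cauchy weight, which leads to an exact and stable reconstruction formula that does not depend on the gaps between the directions.
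\end{abstract}

\newpage

\section{Introduction}

Much of the work on interpreting trained models starts from the premise that a feature is a direction in a representation space. There are usually more features than dimensions, a situation called \emph{superposition} \cite{elhage}. Liu \cite{liu} turned the task of extracting such features into a learning problem. The target is a \emph{sum of ridge functions}
\[
f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x),\qquad x\in\R^d,
\]
where the $v_i$ are unit vectors, the $\sigma_i$ are $L$-Lipschitz, and $n$ may be much larger than $d$. The learner can evaluate a function $f_\sim$ with $\norm{f_\sim-f}_\infty\le\eps$ at points of its choice. It must output a sum of $n$ ridge functions that is within $\eps'$ of $f$ on the ball of radius $R$.

The main theorem of \cite{liu} solves this problem when the sine of the angle between any two directions is at least $\gamma$. It gives some $N_0=\poly(d,L,R,n,1/\gamma,1/\eps',\log(1/\delta))$ such that, if $\eps<1/N_0$, then $\poly(N_0)$ queries and time suffice for success probability $1-\delta$.

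Both hypotheses are restrictive. A single pair of nearly parallel features makes the guarantee vacuous, and \cite{liu} remarks that separation might be unnecessary for recovering the function. One cannot just merge nearby directions and apply the theorem. The algorithm queries at a radius that grows with $1/\gamma$, and at that radius merging may change $f$ by far more than the permitted noise. Moreover, $\eps$ measures how well the sum of features describes the model being queried. It is not a quantity that the learner can reduce as the dimension grows.

\begin{question}
Can every sum of Lipschitz features be learned efficiently from queries, with no condition on the directions? How large can the error of the oracle be?
\end{question}

\paragraph{Main Result} We answer both questions. Theorem~\ref{thm:main} gives a polynomial-time algorithm with the same output guarantee as in \cite{liu}, under the following weaker requirements.
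\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
 & Liu \cite{liu} & This paper\\ \hline
Directions & $\gamma$-separated & arbitrary\\
Noise, for learning $f$ & $\eps<1/N_0$ & $\eps\le\eps'/(1250n)$\\
Noise, for identifying features & $\eps<1/N_0$ & $\eps\le\eps'/400$\\
Queries, for learning $f$ & $\poly(N_0)$ & $d\cdot\poly(n,LR/\eps',\log d)\cdot\log(2/\delta)$
\end{tabular}
\end{center}
Our queries are nonadaptive, and their number is optimal in $d$ up to logarithmic factors. Theorem~\ref{thm:lower} shows that $\eps'/n$ is the correct order for the noise. An algorithm whose query bound is $(dnLR/\eps')^c$ cannot tolerate $\eps=12c\,\eps'/n$, even if the directions are orthonormal and known to it.

\paragraph{Note on Identifiability} Two almost parallel features may cancel, so some separation is needed to recover an \emph{individual} feature. Corollary~\ref{cor:ident} requires it only of the feature being recovered. The other directions may be arranged arbitrarily among themselves.

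\begin{takeaway}
An isolated feature can be extracted as soon as its nonlinear part exceeds the noise by an absolute constant factor. This threshold does not depend on the dimension or on the number of features.
\end{takeaway}

\paragraph{High Level Approach} In place of a search for Fourier mass, we perform tomography on a random plane. Averaging $f$ along a line preserves the features orthogonal to that line and blurs the others. With a Cauchy weight on the line, the blur is a Poisson kernel whose width is \emph{linear} in the difference of slopes. The semigroup law for these kernels gives a telescoping formula for the total response of any cluster of $m$ features. Its coefficients have total size $O(m)$, however the slopes are spaced. The formula refers to the unknown slopes, and we show that a greedy consistency test can stand in for them. Section~\ref{sec:overview} explains this in more detail.

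\subsection{Related Work}

\paragraph{Features in superposition.} The closest work is \cite{liu}, which to our knowledge is the strongest previous result for general responses and overcomplete directions. We take the model from there, along with three ideas: averaging at a scale much larger than $R$, telling directions apart through a random two-dimensional projection, and treating the linear part separately. Our proofs do not use the results of \cite{liu}.

\paragraph{Shallow neural networks.} Chen, Klivans and Meka \cite{ckm} learn arbitrary one-hidden-layer ReLU networks from queries, in Gaussian $L^2$ norm and without separation. They restrict to a random line and merge clusters of similar neurons. We follow the same principle of learning clusters rather than their members, but their analysis relies on the kink of the ReLU. Methods based on approximate Hessians \cite{fvd,fkmr} handle smooth activations under nondegeneracy conditions on the weights. From Gaussian samples alone, positive combinations of ReLUs have recently been learned in polynomial time \cite{ddwz,zheng}.

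\paragraph{Ridge functions and tomography.} The link between sums of ridge functions and line integrals goes back to Logan and Shepp \cite{ls}. If queries are confined to the ball on which accuracy is measured, then uniform recovery of even one Lipschitz ridge function suffers from the curse of dimensionality \cite{muv}; see also \cite{zmr}. Like the algorithm of \cite{liu}, ours queries polynomially far outside that ball. Learning a signal without resolving its components is also the theme of sparse Fourier interpolation with no frequency gap \cite{ckps}.

\paragraph{The exponential kernel on the line.} For points $q_i$ on a line, the matrix $(e^{-|q_i-q_j|})$ has a tridiagonal inverse. Leinster and Willerton \cite[Theorem 4]{lw} express its row sums through $\tanh$ of half the gaps, in their study of the magnitude of metric spaces. At each fixed frequency, our reconstruction formula is this identity. What we add is that the resulting multipliers are bounded on $L^\infty$ uniformly in the gaps, and that the formula can be evaluated stably without knowing the points.

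\section{Preliminaries}

We write $\B=\{x\in\R^d:\norm{x}\le R\}$ and $\norm{\cdot}_\B$ for the supremum norm on $\B$. Directions matter only up to sign, so for unit vectors we use $\dist(u,v)=\min(\norm{u-v},\norm{u+v})$, which satisfies the triangle inequality. Logarithms are natural, and running time counts operations on real numbers.

\subsection{Ridge Functions (Features)}

\begin{definition}[Sum of Features]
A \emph{feature}, or ridge function, is a map $x\mapsto\sigma(v^\top x)$ with $\norm v=1$ and $\sigma:\R\to\R$. We call $v$ its direction and $\sigma$ its response.
\end{definition}

Affine terms can be moved between features without changing their sum. We therefore separate them out.

\begin{definition}[Nonlinear Part]
For $\sigma:\R\to\R$, let $\bar\sigma$ be $\sigma$ minus the affine function that agrees with it at $\pm R$. For $f(x)=\sum_i\sigma_i(v_i^\top x)$, put $\bar f_i(x)=\bar\sigma_i(v_i^\top x)$ and $f_\aff=f-\sum_i\bar f_i$.
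\end{definition}

The map $\sigma\mapsto\bar\sigma$ is linear and vanishes on affine functions. It at most doubles both the Lipschitz constant and the supremum norm on $[-R,R]$. Replacing $(v_i,\sigma_i(t))$ by $(-v_i,\sigma_i(-t))$ does not change $\bar f_i$.

\subsection{Learning Setup}

The learner knows $d,n,L,R$ and a number $\eps>0$. It has query access to an arbitrary function $f_\sim$ with $\norm{f_\sim-f}_\infty\le\eps$, where $f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x)$. The following is our only assumption, and it is in force throughout.

\begin{assumption}
Each $\sigma_i$ is $L$-Lipschitz.
\end{assumption}

Most of the work goes into the next theorem. It recovers the features cluster by cluster, with constant success probability. Set
\[
M=\big\lceil 100n^2\sqrt{1+\log d}\,\big\rceil .
\]

\begin{theorem}\label{thm:run}
Let $0<\eps\le LR$ and $0<\Delta\le1$. For some $D=\poly(n,LR/\eps,1/\Delta,\log d)$, there is an algorithm that makes $dD$ nonadaptive queries and takes time $d^2D$. It always returns an affine function $\lambda$ and $n'\le n$ features $\rho_j(x)=\tau_j(u_j^\top x)$, with $\tau_j$ piecewise linear and $M^3L$-Lipschitz, such that $\lambda+\sum_j\rho_j$ is a sum of at most $n$ features.

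With probability at least $0.9$, there is a partition of $[n]$ into nonempty groups $G_1,\dots,G_{n''}$, where $n''\ge n'$, with the following properties. Here $\rho_j=0$ for $j>n'$.
\begin{enumerate}
\item[(a)] If $i,i'\in G_j$, then $\dist(v_i,v_{i'})\le\Delta$. If also $j\le n'$, then $\dist(u_j,v_i)\le\Delta$.
\item[(b)] For every $j\le n''$, we have $\norm{\rho_j-\sum_{i\in G_j}\bar f_i}_\B\le100|G_j|\eps$.
\item[(c)] $\norm{\lambda-f_\aff}_\B\le300n\eps$.
\end{enumerate}
\end{theorem}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $0<\eps'\le LR$ and $0<\delta<1$, and suppose that $\eps\le\eps'/(1250n)$. There is an algorithm that makes
\[
d\cdot\poly(n,LR/\eps',\log d)\cdot\log(2/\delta)
\]
nonadaptive queries, takes time $d^2\cdot\poly(n,LR/\eps',\log d,\log(2/\delta))$, and outputs a sum $\wt f$ of at most $n$ features with piecewise linear responses. With probability at least $1-\delta$, we have $\norm{\wt f-f}_\B\le\eps'$.
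\end{theorem}

Call an index $i$ \emph{$\Delta$-isolated} if $\dist(v_i,v_{i'})\ge\Delta$ for all $i'\ne i$.

\begin{corollary}\label{cor:ident}
Let $0<\eps'\le LR$, $0<\Delta\le1$ and $0<\delta<1$, and suppose that $\eps\le\eps'/400$. Within the bounds of Theorem~\ref{thm:main} multiplied by $\poly(1/\Delta)$, one can output at most $n$ features $\rho_j$, with directions $u_j$, such that with probability at least $1-\delta$:
\begin{itemize}
\item Every $u_j$ satisfies $\dist(u_j,v_i)\le\Delta$ for some $i$.
\item For every $\Delta$-isolated $i$ with $\norm{\bar f_i}_\B\ge\eps'$, some $j$ satisfies $\dist(u_j,v_i)\le\Delta$ and $\norm{\rho_j-\bar f_i}_\B\le\eps'$.
\end{itemize}
\end{corollary}

In the setting of \cite{liu} every index is $\gamma$-isolated, and a response that is $\eps'$-far from all affine functions on $[-R,R]$ has $\norm{\bar f_i}_\B\ge\eps'$. So taking $\Delta=\min(\gamma,\eps')$ recovers the identifiability result there. The noise bound in the corollary is optimal up to its constant, since the oracle can erase a feature of size $\eps$. The next theorem shows that the extra factor $n$ in Theorem~\ref{thm:main} is also necessary.

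\begin{theorem}\label{thm:lower}
Let $c,n\ge1$ be integers, let $d=n$ and $0<\eps'\le LR/(64n)$, and put $\eps=12c\,\eps'/n$. Consider any randomized adaptive algorithm that makes at most $(dnLR/\eps')^c$ queries and outputs an arbitrary function $\wt f$. There is an instance, with $v_1,\dots,v_n$ the standard basis, on which $\norm{\wt f-f}_\B>\eps'$ with probability at least $3/8$.
\end{theorem}

\begin{remark}
Linear functions already require $\Omega(d)$ queries when $\eps'/(LR)$ is a small constant. The exponents in our polynomial bounds are large, and we make no claim that the dependence of the query count on $n$ or $LR/\eps'$ is optimal.
\end{remark}

Replacing $f$ by $x\mapsto f(Rx)/(LR)$, and dividing $\eps$ and $\eps'$ by $LR$, we assume from now on that $L=R=1$.

\section{Technical Overview}\label{sec:overview}

This section describes the proof of Theorem~\ref{thm:run} informally.

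\subsection{High Level Idea}

Draw Gaussian vectors $g,h$ and rescale each direction to $w_i=v_i/(v_i^\top g)$. Give feature $i$ the \emph{position} $p_i=\ell\, w_i^\top h\in\R$, where $\ell$ is polynomially large. By anti-concentration, features with nearby positions have nearly equal $w_i$. We cut the line into randomly shifted \emph{cells}, and the features in one cell form a cluster.

After subtracting a moving average of $f$, which is almost affine on $\B$, we are left with $\sum_i\psi_i(w_i^\top x)$. Each $\psi_i$ has a bounded antiderivative, so its averages over long intervals are small. Now average along the line through $x$ with direction $\ell h-pg$, using a Cauchy weight. The result is
\[
F(p,x)=\sum_i (P_{|p-p_i|}\psi_i)(w_i^\top x),
\]
where $P_s$ is convolution with the Poisson kernel of width $s$. We can evaluate $F$ with error about $2\eps$. Only the cluster in the cell containing $p$ contributes noticeably to it.

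\subsection{Finding the Directions}

Suppose that $|F(p,x)|$ is a large constant times $\eps$. If we move $x$ orthogonally to the direction of the cluster, the value stays large. If we move far enough in any other way, it must at some point come close to zero, because its long averages are small. This tests a guess for one coordinate of the direction. The test needs only a constant signal-to-noise ratio, and its precision comes from the length of the walk. Treating the coordinates one at a time gives the nearly linear dependence on $d$.

\subsection{Function Recovery}

We want the total response $\sum_i\psi_i$ of a cluster of size $m$. No single $p$ need reveal it, since the members of the cluster are blurred by different amounts. Solving for the individual $\psi_i$ is arbitrarily ill-conditioned. Instead we define a quantity $J(p,p')$, a bounded linear expression in $F(p,\cdot)$ and $F(p',\cdot)$. On intervals with no position inside, $J$ is the increment of a potential, and the total increase of this potential across the cell is essentially $\sum_i\psi_i$.

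Cutting the cell at the $m$ positions would thus give error $O(m\eps)$, but the noise hides those positions. Cutting at every grid point would add up the noise polynomially many times. We cut greedily, extending each interval for as long as the measured values of $J$ look additive on it. This makes at most $m$ cuts, and each position that it overlooks costs only $O(\eps)$.

\subsection{Organization}

Section~\ref{sec:properties} contains the one-dimensional tools, including the reconstruction formula. Section~\ref{sec:averages} sets up the line averages. Sections~\ref{sec:directions} and~\ref{sec:recovery} recover the direction and the response of each cluster. Section~\ref{sec:together} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound.

\section{Properties of Functions}\label{sec:properties}

Throughout, $U$ is uniform on $[-1,1]$ and $Y$ is a standard Cauchy variable. Thus $Y$ has density $1/(\pi(1+y^2))$ and characteristic function $e^{-|\xi|}$, and $\Pr[|Y|>y]\le1/y$.

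\subsection{Basic Smoothing Bounds}

We first split a Lipschitz function into a nearly affine part and a part with small long averages.

\begin{claim}\label{claim:split}
Let $\varphi:\R\to\R$ be $M$-Lipschitz and let $N>0$. Put $\varphi^\lo(t)=\E\varphi(t+NU)$ and $\psi=\varphi-\varphi^\lo$. Then $\varphi^\lo(t)$ is within $Mt^2/(2N)$ of its tangent line at $0$. The function $\psi$ is $2M$-Lipschitz, satisfies $\norm\psi_\infty\le MN$, and has an antiderivative $\Psi$ with $\norm\Psi_\infty\le MN^2$.
\end{claim}
\begin{proof}
The derivative of $\varphi^\lo$ is $(\varphi(t+N)-\varphi(t-N))/(2N)$, which is $(M/N)$-Lipschitz. This gives the first statement. The two bounds on $\psi$ are immediate. Finally, let
\[
\Psi(t)=-\E\int_t^{t+NU}\varphi(r)\,dr=-\E\int_t^{t+NU}(\varphi(r)-\varphi(t))\,dr ,
\]
where the equality uses $\E U=0$. The first expression gives $\Psi'=\psi$, and the second gives $|\Psi|\le MN^2$.
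\end{proof}

\begin{definition}[Poisson Smoothing]
For $s\ge0$ and bounded continuous $\psi$, let $P_s\psi(t)=\E\psi(t+sY)$.
\end{definition}

We have $P_sP_{s'}=P_{s+s'}$, and $P_s$ increases neither the supremum norm nor the Lipschitz constant.

\begin{claim}\label{claim:poisson}
Let $\psi$ be bounded and Lipschitz, with a bounded antiderivative $\Psi$. Then $P_s\Psi$ is an antiderivative of $P_s\psi$, and:
\begin{enumerate}
\item[(i)] $\norm{P_s\psi}_\infty\le\norm\Psi_\infty/s$ for all $s>0$.
\item[(ii)] $\norm{P_s\psi-P_{s'}\psi}_\infty\le y|s-s'|\Lip(\psi)+2\norm\psi_\infty/y$ for all $s,s'\ge0$ and $y>0$.
\end{enumerate}
\end{claim}
\begin{proof}
The first statement follows by differentiating under the expectation. For (i), integrate by parts: the derivative of the density of $sY$ has $L^1$ norm $2/(\pi s)$. For (ii), the semigroup law bounds the left side by $\norm{P_{|s-s'|}\psi-\psi}_\infty$. Now split the expectation according to whether $|Y|\le y$.
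\end{proof}

\subsection{A Reconstruction Formula without Gaps}

We use two classical results about characteristic functions; see \cite[Section 3.3]{durrett}.

\begin{fact}\label{fact:cf}
(P\'olya's criterion.) Let $\chi:\R\to[0,1]$ be even and continuous with $\chi(0)=1$. If $\chi$ is convex on $(0,\infty)$ and decreases to $0$ there, then it is a characteristic function.

(Truncation inequality.) If $Z$ has characteristic function $\chi$, then $\Pr[|Z|>2/u]\le u^{-1}\int_{-u}^u(1-\chi(\xi))\,d\xi$ for all $u>0$.
\end{fact}

\begin{claim}\label{claim:Z}
There is a random variable $Z$ with characteristic function $2/(1+e^{|\xi|})$, and $\Pr[|Z|>y]\le1/y$ for all $y>0$. On bounded continuous functions, the operators $Q_s\psi(t)=\E\psi(t+sZ)$ satisfy
\begin{equation}\label{eq:key}
(\Id-Q_s)(\Id+P_s)=\Id-P_s .
\end{equation}
\end{claim}
\begin{proof}
The second derivative of $1/(1+e^\xi)$ is $e^\xi(e^\xi-1)/(1+e^\xi)^3$, which is positive for $\xi>0$. So P\'olya's criterion applies. Since $1-2/(1+e^{|\xi|})=\tanh(|\xi|/2)\le|\xi|/2$, the truncation inequality with $u=2/y$ gives the tail bound.

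Both sides of \eqref{eq:key} are convolutions with finite signed measures. With $r=e^{-s|\xi|}$, their Fourier transforms are $(1-\frac{2r}{1+r})(1+r)$ and $1-r$. These are equal, so the measures are equal.
\end{proof}

Because $Q_s$ is an average, $\Id-Q_s$ has norm at most $2$ on $L^\infty$ for every $s$. This is why small gaps do no harm in the following formula.

\begin{lemma}[Reconstruction]\label{lem:formula}
Let $\psi_1,\dots,\psi_m$ be bounded and continuous, and let $q_1,\dots,q_m\in\R$ be arbitrary. Define
\[
S=\sum_i\psi_i,\qquad H_p=\sum_iP_{|p-q_i|}\psi_i,\qquad
J_{p,p'}=\tfrac12(\Id-Q_{p'-p})(H_p+H_{p'})\quad(p<p').
\]
There are functions $V_p:\R\to\R$, for $p\in\R$, such that:
\begin{enumerate}
\item[(i)] $J_{p,p'}=V_{p'}-V_p$ whenever the open interval $(p,p')$ contains no $q_i$.
\item[(ii)] $S=V_{p'}-V_p+\frac12(H_p+H_{p'})$ whenever $[p,p']$ contains every $q_i$.
\end{enumerate}
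\end{lemma}
\begin{proof}
By linearity it suffices to treat a single pair $(\psi,q)$. Put
\[
V_p=\tfrac12P_{q-p}\psi\quad\text{for }p\le q,\qquad\qquad V_p=\psi-\tfrac12P_{p-q}\psi\quad\text{for }p\ge q .
\]
The two definitions agree at $p=q$, and (ii) is immediate. For (i), let $s=p'-p$. If $q\le p$, then $H_{p'}=P_sH_p$, so \eqref{eq:key} gives $J_{p,p'}=\frac12(H_p-H_{p'})=V_{p'}-V_p$. If $q\ge p'$, then $H_p=P_sH_{p'}$, so \eqref{eq:key} gives $J_{p,p'}=\frac12(H_{p'}-H_p)=V_{p'}-V_p$.
\end{proof}

\section{Estimating Line Averages}\label{sec:averages}

We now fix the parameters for Theorem~\ref{thm:run}:
\begin{equation}\label{eq:params}
N=\left\lceil\frac{M^6}{\eps\Delta}\right\rceil,\qquad\eta=\frac{\eps}{100},\qquad\text{so that}\qquad nM^5\le\eta N .
\end{equation}
All scales below are powers of $N$. Note that $N$ depends on $d$ only through $\log d$.

\subsection{Choosing a Random Frame}

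The algorithm makes three independent random choices, which together we call the \emph{frame}.
\begin{itemize}
\item Independent standard Gaussian vectors $g,h\in\R^d$.
\item Uniform signs $\xi_1,\dots,\xi_d$. They define vectors $b_1,\dots,b_d$ by $(b_k)_j=\xi_j(\cos\frac{2\pi jk}{d}+\sin\frac{2\pi jk}{d})$. This is the discrete Hartley basis with random signs. The $b_k$ are orthogonal, have length $\sqrt d$, and have entries of size at most $\sqrt2$.
\item A uniform shift $\theta\in[0,N^4)$. The \emph{cells} are the intervals $[\theta+jN^4,\theta+(j+1)N^4]$, $j\in\Z$, that meet $[-N^{11},N^{11}]$.
\end{itemize}
For the analysis, define
\[
w_i=\frac{v_i}{v_i^\top g},\qquad p_i=N^{10}\,w_i^\top h,\qquad\varphi_i(t)=\sigma_i\big((v_i^\top g)\,t\big).
\]
Then $w_i^\top g=1$ and $f(x)=\sum_i\varphi_i(w_i^\top x)$.

\begin{definition}
The frame is \emph{regular} if the following hold for all $i,j\in[n]$ and $k\in[d]$.
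\begin{enumerate}
\item[(F1)] $1/M\le\norm{w_i}\le M$, $\ |w_i^\top b_k|\le M^2$, and $|p_i|\le N^{11}$.
\item[(F2)] $p_i$ is at distance at least $N^3$ from every endpoint of a cell.
\item[(F3)] If $p_i$ and $p_j$ lie in the same cell, then $\norm{w_i-w_j}\le N^{-5}$ and $|(w_i-w_j)^\top b_k|\le N^{-5}$.
\end{enumerate}
\end{definition}

\begin{claim}\label{claim:regular}
For any unit vectors $v_1,\dots,v_n$, the frame is regular with probability at least $0.9$.
\end{claim}
\begin{proof}
A standard Gaussian $X$ satisfies $\Pr[|X|<1/M]\le1/M$ and $\Pr[|X|>M]\le1/M$. Since $\norm{w_i}=1/|v_i^\top g|$, the bounds on all the $\norm{w_i}$ hold except with probability $2n/M\le0.02$.

Condition on $g$, and let $y$ range over the at most $n^2$ vectors $w_i$ and $w_i-w_j$ with $i<j$. Except with probability $2n^2/M\le0.02$, they all satisfy
\[
\norm y/M\le|y^\top h|\le M\norm y .
\]
By Hoeffding's inequality, they all satisfy $\max_k|y^\top b_k|\le M\norm y$, except with probability $2dn^2e^{-M^2/4}\le0.01$. These bounds give (F1). If $p_i$ and $p_j$ share a cell, then $|(w_i-w_j)^\top h|\le N^{-6}$. Hence $\norm{w_i-w_j}\le MN^{-6}$ and $|(w_i-w_j)^\top b_k|\le M^2N^{-6}$, which gives (F3). Finally, (F2) fails with probability at most $2n/N\le0.01$ over $\theta$.
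\end{proof}

Until the end of Section~\ref{sec:recovery} we assume that the frame is regular. Each $\varphi_i$ is then $M$-Lipschitz. Let $\varphi_i^\lo,\psi_i,\Psi_i$ be given by Claim~\ref{claim:split}. By \eqref{eq:params},
\begin{equation}\label{eq:sizes}
\sum_i\Lip(\psi_i)\le2nM\le\eta N,\qquad\sum_i\norm{\psi_i}_\infty\le\eta N^2,\qquad\sum_i\norm{\Psi_i}_\infty\le\eta N^3 .
\end{equation}

\subsection{Computing the Averages from Queries}

\begin{definition}[Line Averages]
Let $f_\lo(x)=\E f(x+NUg)$ and $f_\hi=f-f_\lo$. For $p\in\R$ and $x\in\R^d$, let
\[
F(p,x)=\E f_\hi\big(x+Y(N^{10}h-pg)\big).
\]
\end{definition}

Since $w_i^\top g=1$, we have $f_\lo(x)=\sum_i\varphi_i^\lo(w_i^\top x)$ and $f_\hi(x)=\sum_i\psi_i(w_i^\top x)$. As $Y$ is symmetric,
\begin{equation}\label{eq:F}
F(p,x)=\sum_i\E\,\psi_i\big(w_i^\top x+(p_i-p)Y\big)=\sum_i(P_{|p-p_i|}\psi_i)(w_i^\top x).
\end{equation}
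We replace the expectations by finite averages with nonnegative weights, which do not amplify the noise.

\begin{claim}\label{claim:quad}
For each $X\in\{U,Y,Z\}$, one can compute in time $\poly(N)$ the law of a random variable $X^\circ$ that takes $\poly(N)$ values in the support of $X$ and has the following property. If $\chi$ is bounded by $N^{13}$ and is $N^{13}$-Lipschitz on the support of $X$, then $|\E\chi(X)-\E\chi(X^\circ)|\le\eta/2$.
\end{claim}
\begin{proof}
The densities of $U$ and $Y$ are explicit. The density of $Z$ is $\frac2\pi\int_0^\infty\frac{\cos(\xi z)}{1+e^\xi}\,d\xi$. Since the integrand decays exponentially, this density is Lipschitz and real analytic (so its support is $\R$), and Riemann sums compute it to inverse polynomial accuracy in polynomial time.

Let $K=N^{14}$. Round $X$ to the nearest multiple of $1/K$ if $|X|\le K$, and replace it by $0$ otherwise. Since $\Pr[|X|>K]\le1/K$, this changes $\E\chi$ by at most $3N^{13}/K$. By numerical integration, compute a probability distribution on the same atoms that is within total variation distance $1/K$ of the rounded law. The total error is at most $5N^{13}/K=5/N\le\eta/2$.
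\end{proof}

Our estimators are
\[
\wt f_\lo(x)=\E f_\sim(x+NU^\circ g),\qquad\wt F(p,x)=\E\,(f_\sim-\wt f_\lo)\big(x+Y^\circ(N^{10}h-pg)\big).
\]
Each is a fixed linear combination of $\poly(N)$ values of $f_\sim$.

\begin{corollary}\label{cor:oracle}
For all $x\in\R^d$ and all $p$ in a cell, $|\wt f_\lo(x)-f_\lo(x)|\le\eps+\eta/2$ and $|\wt F(p,x)-F(p,x)|\le2\eps+\eta$.
\end{corollary}
\begin{proof}
On $[-1,1]$, the function $u\mapsto f(x+Nug)-f(x)$ is bounded by $nMN$ and is $nMN$-Lipschitz. So Claim~\ref{claim:quad} gives the first bound. It follows that $f_\sim-\wt f_\lo$ is within $2\eps+\eta/2$ of $f_\hi$ everywhere. The function $y\mapsto\sum_i\psi_i(w_i^\top x+(p_i-p)y)$ is bounded by $N^2$ and is $3N^{12}$-Lipschitz, by \eqref{eq:sizes} and $|p_i-p|\le3N^{11}$. Applying Claim~\ref{claim:quad} to it gives the second bound.
\end{proof}

\section{Direction Finding Algorithm}\label{sec:directions}

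Fix a cell $I=[\alpha,\beta]$, and let $G_I=\{i:p_i\in I\}$. Let $\calP=I\cap(\alpha+N^{-3}\Z)$, a grid that contains both endpoints. For $i\in G_I$, let $q_i$ be a point of $\calP$ nearest to $p_i$. Since $\alpha+N^3$ and $\beta-N^3$ are grid points, (F2) gives $q_i\in[\alpha+N^3,\beta-N^3]$. Put
\[
S_I=\sum_{i\in G_I}\psi_i,\qquad H_p=\sum_{i\in G_I}P_{|p-q_i|}\psi_i .
\]

\subsection{Line Averages inside a Cell}

\begin{claim}\label{claim:H}
Each $H_p$ is $\eta N$-Lipschitz and bounded by $\eta N^2$. Every closed interval of length $N^3$ contains a point $t$ with $|H_p(t)|\le2\eta$. Moreover, $\norm{H_\alpha}_\infty\le\eta$ and $\norm{H_\beta}_\infty\le\eta$.
\end{claim}
\begin{proof}
The first statement follows from \eqref{eq:sizes}. By Claim~\ref{claim:poisson} and \eqref{eq:sizes}, $H_p$ has an antiderivative bounded by $\eta N^3$, so the mean value theorem gives the second. The third follows from Claim~\ref{claim:poisson}(i), since each $q_i$ is at distance at least $N^3$ from $\alpha$ and $\beta$.
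\end{proof}

The next lemma shows that the estimated line averages give access to $H_p$, with an error that does not depend on the size of the cluster.

\begin{lemma}\label{lem:local}
Let $p\in I$. If $G_I$ is empty, then $|\wt F(p,x)|\le3\eps$ for all $x$. If $j\in G_I$, then for all $t\in\R$, $s\in[0,N^4]$ and $k\in[d]$,
\[
\big|\wt F(p,tg+sb_k)-H_p(t+s\,w_j^\top b_k)\big|\le3\eps .
\]
\end{lemma}
\begin{proof}
If $i\notin G_I$, then $|p-p_i|\ge N^3$ by (F2). By Claim~\ref{claim:poisson}(i) and \eqref{eq:sizes}, all such terms together contribute at most $\eta$ to \eqref{eq:F}. With Corollary~\ref{cor:oracle}, this settles the empty case.

In the remaining terms, first replace $p_i$ by $q_i$. By Claim~\ref{claim:poisson}(ii) with $y=N^2$, the sum changes by at most $N^2\cdot N^{-3}\cdot\eta N+2\eta=3\eta$. Next replace the argument $t+s\,w_i^\top b_k$ by $t+s\,w_j^\top b_k$. By (F3), the sum changes by at most $\eta N\cdot N^4\cdot N^{-5}=\eta$. Adding the error from Corollary~\ref{cor:oracle} gives a total of $2\eps+6\eta\le3\eps$.
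\end{proof}

\subsection{Direction Recovery Algorithm and Analysis}

Algorithm~\ref{alg:direction} looks for one large value of $\wt F$. It then walks away from that point in the directions $b_k-cg$ and checks whether the value stays large.

\begin{algorithm}[ht]
\caption{Find the Direction of a Cell}\label{alg:direction}
\DontPrintSemicolon
\KwIn{A cell $I$ with its grid $\calP$, and access to $\wt F$}
Search for $p\in\calP$ and $t\in N^{-1}\Z\cap[-N^7,N^7]$ with $|\wt F(p,tg)|>11\eps$\;
\lIf{there is no such pair}{\Return ``quiet''}
Fix one such pair $(p,t)$\;
\For{$k=1,\dots,d$}{
  Say that $c\in N^{-5}\Z\cap[-M^2,M^2]$ \emph{passes} if $|\wt F(p,(t-cs)g+sb_k)|>4\eps$ for all $s\in N^{-2}\Z\cap[0,N^4]$\;
  Let $c_k$ be any value that passes, and abort if there is none\;
}
\Return ``loud'' and the vector $\wt w_I=\frac1d\sum_kc_kb_k$\;
\end{algorithm}

\begin{lemma}[Finding Directions]\label{lem:direction}
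Algorithm~\ref{alg:direction} does not abort. If $I$ is loud, then $G_I$ is nonempty and $\norm{\wt w_I-w_i}\le2/N$ for all $i\in G_I$.
\end{lemma}
\begin{proof}
Suppose that the search finds a pair $(p,t)$. By Lemma~\ref{lem:local}, $G_I$ contains some index $j$, and $|H_p(t)|>8\eps$. Fix $k$ and let $c^*=w_j^\top b_k$, which lies in $[-M^2,M^2]$ by (F1). By the same lemma, the value $\wt F(p,(t-cs)g+sb_k)$ is within $3\eps$ of
\[
H_p\big(t+(c^*-c)s\big).
\]

Some candidate $c$ has $|c-c^*|\le N^{-5}$. For this $c$ the argument stays within $1/N$ of $t$, so $H_p$ changes by at most $\eta$. All tested values then exceed $5\eps-\eta$ in absolute value, and $c$ passes.

Now let $c$ be a candidate with $|c-c^*|\ge1/N$. As $s$ runs over its grid, the argument crosses an interval of length at least $N^3$ in steps of size at most $2M^2N^{-2}\le1/N$. By Claim~\ref{claim:H}, we have $|H_p|\le3\eta$ at one of these steps. The tested value there has size at most $3\eps+3\eta<4\eps$, so $c$ does not pass.

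Hence $|c_k-w_j^\top b_k|<1/N$ for every $k$. The vectors $b_k/\sqrt d$ are an orthonormal basis, so
\[
\norm{\wt w_I-w_j}^2=\frac1d\sum_k(c_k-w_j^\top b_k)^2\le N^{-2}.
\]
By (F3), the stated bound follows for every $i\in G_I$.
\end{proof}

\section{Function Recovery}\label{sec:recovery}

We keep the notation of Section~\ref{sec:directions}. Our aim is to estimate $S_I$ with error $O(|G_I|\eps)$.

\subsection{Summing Increments with Unknown Breakpoints}

Lemma~\ref{lem:formula} gives the increments of $V$ only on intervals that avoid the $q_i$. The following elementary lemma removes the need to know which intervals these are.

\begin{lemma}\label{lem:greedy}
Let $\calP\subset\R$ be finite, with least element $\alpha$ and greatest element $\beta>\alpha$. Let $V:\calP\to\R$, and let $\calQ\subseteq\calP$ have at most $m$ elements. Suppose we are given $\kappa>0$ and numbers $\wt J(p,p')$, for all $p<p'$ in $\calP$, such that
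\[
|\wt J(p,p')-(V(p')-V(p))|\le\kappa\qquad\text{whenever }(p,p')\cap\calQ=\emptyset .
\]
Then, without knowing $\calQ$ or $m$, we can compute $V(\beta)-V(\alpha)$ to within $(5m+1)\kappa$ in time $\poly(|\calP|)$.
\end{lemma}
\begin{proof}
Call an interval $[p,p']$ with endpoints in $\calP$ \emph{consistent} if
\[
|\wt J(x,z)-\wt J(x,y)-\wt J(y,z)|\le3\kappa\qquad\text{for all }x<y<z\text{ in }\calP\cap[p,p'] .
\]
An interval with no point of $\calQ$ in its interior is consistent. Set $r_0=\alpha$. While $r_{j-1}<\beta$, let $r_j$ be the largest point of $\calP$ for which $[r_{j-1},r_j]$ is consistent. Output $\sum_j\wt J(r_{j-1},r_j)$.

Each step reaches at least the next point of $\calQ\cup\{\beta\}$, so there are at most $m+1$ steps. Suppose that $(r_{j-1},r_j)$ contains $m_j$ points of $\calQ$. Split the interval at these points, one at a time. By consistency, $\wt J(r_{j-1},r_j)$ is within $3m_j\kappa$ of the sum of $\wt J$ over the $m_j+1$ pieces. On each piece, $\wt J$ is within $\kappa$ of the increment of $V$. Therefore
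\[
|\wt J(r_{j-1},r_j)-(V(r_j)-V(r_{j-1}))|\le(4m_j+1)\kappa .
\]
Summing over $j$ and using $\sum_jm_j\le m$ completes the proof.
\end{proof}

\subsection{Recovering the Response of a Cell}

For a quiet cell we set $\wt S_I=0$. For a loud cell we run Algorithm~\ref{alg:response}, whose last line is the standard McShane--Whitney extension formula.

\begin{algorithm}[ht]
\caption{Recover the Response of a Loud Cell}\label{alg:response}
\DontPrintSemicolon
\KwIn{A loud cell $I$ with its grid $\calP$, and access to $\wt F$}
\For{$t\in N^{-1}\Z\cap[-2M,2M]$}{
  For all $p<p'$ in $\calP$, set
  $\wt J(p,p')=\frac12\sum_{r\in\{p,p'\}}\big(\wt F(r,tg)-\E\,\wt F(r,(t+(p'-p)Z^\circ)g)\big)$\;
  Let $y_t$ be the output of the procedure in Lemma~\ref{lem:greedy} with $\kappa=7\eps$\;
}
\Return the function $\wt S_I(z)=\min_t\,(y_t+2nM|z-t|)$\;
\end{algorithm}

\begin{lemma}[Recovering the Response]\label{lem:response}
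For every cell $I$ and all $|z|\le2M$, we have $|\wt S_I(z)-S_I(z)|\le43|G_I|\eps$.
\end{lemma}
\begin{proof}
Let $m=|G_I|$. If $m=0$, the cell is quiet and both functions vanish. Otherwise, let $J_{p,p'}$ and $V_p$ be given by Lemma~\ref{lem:formula} for the pairs $(\psi_i,q_i)$ with $i\in G_I$.

\emph{Loud cells.} Fix a grid point $t$. Each value $\wt F(r,t'g)$ is within $3\eps$ of $H_r(t')$, by Lemma~\ref{lem:local} with $s=0$. The function $z\mapsto H_r(t+(p'-p)z)$ is bounded by $N^2$ and is $N^5$-Lipschitz, so Claim~\ref{claim:quad} applies to it. Hence
\[
|\wt J(p,p')-J_{p,p'}(t)|\le6\eps+\eta/2\le7\eps .
\]
By Lemma~\ref{lem:formula}(i), the hypothesis of Lemma~\ref{lem:greedy} holds with $V(p)=V_p(t)$ and $\calQ=\{q_i:i\in G_I\}$. So $y_t$ is within $7(5m+1)\eps\le42m\eps$ of $V_\beta(t)-V_\alpha(t)$. By Lemma~\ref{lem:formula}(ii) and Claim~\ref{claim:H}, this difference is within $\eta$ of $S_I(t)$.

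The function $S_I$ is $2nM$-Lipschitz. Thus every term in the minimum defining $\wt S_I(z)$ is at least $S_I(z)-42m\eps-\eta$. The term for the grid point nearest to $z$ is at most $S_I(z)+42m\eps+\eta+4nM/N$. Since $4nM/N\le2\eta$, the error is at most $43m\eps$.

\emph{Quiet cells.} The search in Algorithm~\ref{alg:direction} found nothing. By Lemma~\ref{lem:local} and Claim~\ref{claim:H}, this means that $|H_p(t)|\le14\eps+\eta\le15\eps$ for all $p\in\calP$ and all real $|t|\le N^7$. For $|z|\le2M$ and $0\le s\le N^4$, Claim~\ref{claim:Z} gives
\[
\Pr\big[|z+sZ|>N^7\big]\le\Pr\big[|Z|>N^2\big]\le N^{-2}.
\]
Since $\norm{H_p}_\infty\le\eta N^2$, we get $|Q_sH_p(z)|\le15\eps+\eta$. Hence $|J_{p,p'}(z)|\le31\eps$ for all $p<p'$ in $\calP$. Now apply Lemma~\ref{lem:formula}(ii) to the interval $[\min_iq_i,\max_iq_i]$, and Lemma~\ref{lem:formula}(i) to the at most $m-1$ gaps between consecutive distinct $q_i$. This gives $|S_I(z)|\le15\eps+31(m-1)\eps\le43m\eps$.
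\end{proof}

\subsection{Recovering the Affine Part}

\begin{lemma}\label{lem:affine}
Let $\wt\lambda_0$ be the affine function that agrees with $\wt f_\lo$ at $0,b_1,\dots,b_d$. Then $\norm{\wt\lambda_0-f_\lo}_\B\le4\eps$.
\end{lemma}
\begin{proof}
Let $\lambda_0$ be the first-order Taylor polynomial of $f_\lo$ at $0$. If $x\in\B$ or $x=b_k$, then $|w_i^\top x|\le M^2$ for all $i$. At such points Claim~\ref{claim:split} gives $|f_\lo(x)-\lambda_0(x)|\le nM^5/(2N)\le\eta$. By Corollary~\ref{cor:oracle}, the affine function $e=\wt\lambda_0-\lambda_0$ has size at most $\eps+2\eta$ at $0,b_1,\dots,b_d$.

Any $x\in\B$ equals $\sum_kz_kb_k$ with $\norm z\le1/\sqrt d$, and hence $\sum_k|z_k|\le1$. So
\[
|e(x)|=\Big|\Big(1-\sum_kz_k\Big)e(0)+\sum_kz_ke(b_k)\Big|\le3(\eps+2\eta).
\]
The total error is at most $3\eps+7\eta\le4\eps$.
\end{proof}

\section{Putting Everything Together}\label{sec:together}

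\subsection{Proof of Theorem~\ref{thm:run}}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
\emph{The algorithm.} Draw a frame. Run Algorithm~\ref{alg:direction} on every cell, and run Algorithm~\ref{alg:response} on the loud cells $I_1,\dots,I_{n'}$. If some call aborts, or $n'>n$, or some $\norm{\wt w_{I_j}}$ is outside $(0,2M]$, return $\lambda=0$ and no features. Otherwise, let $u_j=\wt w_{I_j}/\norm{\wt w_{I_j}}$, let $\tau_j$ be the nonlinear part of $r\mapsto\wt S_{I_j}(\norm{\wt w_{I_j}}r)$, and let $\rho_j(x)=\tau_j(u_j^\top x)$. Define
\[
f^*(x)=\wt\lambda_0(x)+\sum_j\wt S_{I_j}(\wt w_{I_j}^\top x),\qquad\lambda^*=f^*-\sum_j\rho_j .
\]
The function $\lambda^*$ is affine. If $n'<n$, take $\lambda=\lambda^*$, which counts as one more feature. If $n'=n$, find $a\in[-1,1]^n$ that minimizes $\norm{\nabla\lambda^*-\sum_ja_ju_j}$ up to an additive $\eps$. This is a box-constrained least squares problem, and $O(n^2/\eps^2)$ projected gradient steps suffice. Then take $\lambda(x)=\lambda^*(0)+\sum_ja_ju_j^\top x$, which can be absorbed into the $n$ features. In both cases $\lambda+\sum_j\rho_j$ is a sum of at most $n$ features. Each $\tau_j$ is piecewise linear, with Lipschitz constant at most $2\cdot2nM\cdot2M\le M^3$.

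\emph{Complexity.} There are $O(N^7)$ cells. Every value of $\wt F$ that either subroutine might request has the form $\wt F(p,tg+sb_k)$, where $k\in[d]$ and $(p,t,s)$ lies in a set of size $\poly(N)$ determined by the frame. We compute all of these in advance, along with the $d+1$ values of $\wt f_\lo$ that define $\wt\lambda_0$. This takes $d\cdot\poly(N)$ nonadaptive queries. Writing down a query takes time $O(d)$, and the total time is $d^2\cdot\poly(N)$.

\emph{Part (a).} By Claim~\ref{claim:regular}, we may assume that the frame is regular. By Lemma~\ref{lem:direction} and (F1), the algorithm does not return early. The groups are the nonempty sets $G_I$, with the loud cells listed first. They partition $[n]$ by (F1) and (F2). After changing signs, we may assume that $v_i^\top g>0$, so that $v_i=w_i/\norm{w_i}$.

Fix a cell with $m=|G_I|\ge1$. Let $\omega=\wt w_I$ if it is loud, and let $\omega=w_j$ for some $j\in G_I$ if it is quiet. Put $u=\omega/\norm\omega$. For every $i\in G_I$ we have $\norm{\omega-w_i}\le2/N$, and so
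\begin{equation}\label{eq:angle}
\norm{u-v_i}\le\frac{2\norm{\omega-w_i}}{\norm{w_i}}\le\frac{4M}{N}\le\frac\Delta2 .
\end{equation}
This proves (a).

\emph{Part (b).} For the same cell and $|r|\le1$, write
\[
\sum_{i\in G_I}\sigma_i(r)=\sum_{i\in G_I}\psi_i(\norm{w_i}r)+\sum_{i\in G_I}\varphi_i^\lo(\norm{w_i}r).
\]
By Claim~\ref{claim:split}, the last sum is within $\eta$ of an affine function of $r$. By \eqref{eq:sizes}, the middle sum is within $2\eta$ of $S_I(\norm\omega r)$. So by Lemma~\ref{lem:response}, the function $\sum_{i\in G_I}\sigma_i(r)-\wt S_I(\norm\omega r)$ is within $44m\eps$ of an affine function on $[-1,1]$.

Let $\tau$ be the nonlinear part of $r\mapsto\wt S_I(\norm\omega r)$, which is zero for a quiet cell. Taking nonlinear parts gives $|\tau-\sum_{i\in G_I}\bar\sigma_i|\le88m\eps$ on $[-1,1]$. Each $\bar\sigma_i$ is $2$-Lipschitz, so for $x\in\B$ the bound \eqref{eq:angle} gives
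\[
\Big|\tau(u^\top x)-\sum_{i\in G_I}\bar f_i(x)\Big|\le88m\eps+\frac{8mM}{N}\le100m\eps .
\]

\emph{Part (c).} Recall that $f(x)=f_\lo(x)+\sum_i\psi_i(w_i^\top x)$. Replacing each $w_i$ by the vector $\omega$ of its cell changes the sum by at most $2\eta$ on $\B$. Lemmas~\ref{lem:response} and~\ref{lem:affine} then give $\norm{f^*-f}_\B\le4\eps+43n\eps+2\eta\le48n\eps$. Together with (b), this yields $\norm{\lambda^*-f_\aff}_\B\le148n\eps$, which settles the case $n'<n$.

If $n'=n$, then every group is a singleton and has a returned direction. The gradient of $f_\aff$ is $\sum_ia_i^*v_i$, where $a_i^*=(\sigma_i(1)-\sigma_i(-1))/2\in[-1,1]$. By \eqref{eq:angle}, the minimum in the least squares problem is at most $148n\eps+4nM/N\le149n\eps$. Hence $\norm{\lambda-\lambda^*}_\B\le150n\eps$, and (c) follows.
\end{proof}

\subsection{Amplifying the Success Probability}

We use the familiar device of repeating the algorithm and choosing an output that is close to most of the others \cite{ny}. The difficulty is that we have no efficient way to compute the supremum distance between two hypotheses on a high-dimensional ball. The cluster structure in Theorem~\ref{thm:run} supplies a computable substitute.

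In both proofs below we make $O(\log(2/\delta))$ independent runs. Call a run \emph{successful} if it satisfies (a)--(c). By Hoeffding's inequality, more than half of the runs are successful with probability at least $1-\delta$, and we assume that this happens. We also use the following observation. If $\rho$ is an $M^3$-Lipschitz feature with direction $u'$, and $u$ is a unit vector, then
\begin{equation}\label{eq:project}
|\rho(x)-\rho((u^\top x)u)|\le M^3\dist(u,u')\qquad\text{for all }x\in\B .
\end{equation}
This holds because $x-(u^\top x)u$ is orthogonal to $u$ and has norm at most $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eps$ is only an upper bound on the noise, we may take $\eps=\eps'/(1250n)$. Run Theorem~\ref{thm:run} with $\Delta=\eps/(8n^3M^3)$. The hypothesis $\wt f=\lambda+\sum_j\rho_j$ of a successful run is within $400n\eps$ of $f$ on $\B$.

Given two hypotheses $\wt f=\lambda+\sum_j\rho_j$ and $\wt f'=\lambda'+\sum_j\rho_j'$, form a graph on the at most $2n$ terms $\rho_j$ and $-\rho'_j$. Join two terms if their directions are at distance at most $2n\Delta$. For each connected component $\Gamma$, let $D_\Gamma$ be the sum of its terms and let $u_\Gamma$ be one of its directions. Define
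\[
C(\wt f,\wt f')=\norm{\lambda-\lambda'}_\B+\sum_\Gamma\max_{|r|\le1}|D_\Gamma(ru_\Gamma)| .
\]
This is efficiently computable, since it involves only an affine function and univariate piecewise linear functions. All directions in $\Gamma$ are within $4n^2\Delta$ of $u_\Gamma$. So for any two runs, \eqref{eq:project} gives
\begin{equation}\label{eq:sound}
\norm{\wt f-\wt f'}_\B\le C(\wt f,\wt f')+2n\cdot M^3\cdot4n^2\Delta=C(\wt f,\wt f')+\eps .
\end{equation}

Now suppose that both runs are successful. Their two partitions generate an equivalence relation on $[n]$, whose classes we call blocks. Each term belongs to a group, and hence to a block. Two indices of a block are linked by a chain of at most $n-1$ steps, each inside a group of one of the runs. By (a), any two terms of the same block have directions within $(n+1)\Delta\le2n\Delta$, so they lie in the same component. By (b), the terms of a block $A$ add up to a function of norm at most $200|A|\eps$ on $\B$, because both runs approximate $\sum_{i\in A}\bar f_i$. Thus $\sum_\Gamma\norm{D_\Gamma}_\B\le200n\eps$. With (c), we get $C(\wt f,\wt f')\le800n\eps$.

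Output any hypothesis $\wt f$ such that $C(\wt f,\wt f')\le800n\eps$ for more than half of the runs $\wt f'$. Every successful run qualifies. Any hypothesis that qualifies passes this test against some successful run, so \eqref{eq:sound} gives
\[
\norm{\wt f-f}_\B\le800n\eps+\eps+400n\eps\le\eps' .
\]
The selection step makes no queries, and the resource bounds follow from Theorem~\ref{thm:run}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
Take $\eps=\eps'/400$, and run Theorem~\ref{thm:run} with $\Delta_0=\Delta\eps/(10M^3)$ in place of $\Delta$. Pool the features from all runs. Say that $\rho'$, with direction $u'$, \emph{supports} $\rho$, with direction $u$, if
\[
\dist(u,u')\le2\Delta_0\qquad\text{and}\qquad\max_{|r|\le1}|\rho(ru)-\rho'(ru)|\le200\eps .
\]
In that case $\norm{\rho-\rho'}_\B\le201\eps$ by \eqref{eq:project}. Keep each feature that has a supporter in more than half of the runs. Output a maximal set of kept features whose directions are pairwise more than $6\Delta_0$ apart.

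A kept feature has a supporter in a successful run, so its direction is within $3\Delta_0$ of some $v_i$. This proves the first item, and it shows that at most $n$ features are output.

Now let $i$ be $\Delta$-isolated with $\norm{\bar f_i}_\B\ge\eps'$. In every successful run, (a) implies that the group of $i$ is $\{i\}$. Since $\eps'>100\eps$, (b) implies that this group has a returned feature. These features all support one another, so they are kept. By maximality, some output feature $\rho$ has its direction within $7\Delta_0$ of $v_i$. Let $\rho'$ be a supporter of $\rho$ from a successful run. Every direction in the group of $\rho'$ is within $10\Delta_0<\Delta$ of $v_i$, so that group is $\{i\}$. Hence $\norm{\rho-\bar f_i}_\B\le201\eps+100\eps\le\eps'$.
\end{proof}

\section{Optimality of the Noise Level}\label{sec:lower}

We hide one small bump in each coordinate. A query is very unlikely to meet more than a few of the bumps, and the oracle can erase those. At one point of the ball, however, all $n$ bumps add up.

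\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Recall that $L=R=1$. Put $a=2\eps'/n$ and $k=6c$, so that $\eps=ka$. Let $K=\lfloor\sqrt n/(4\eps')\rfloor$. Since $\eps'\le1/(64n)$, we have $K\ge\sqrt n/(8\eps')$, and hence $n/K\le8\sqrt n\,\eps'\le\sqrt{\eps'}$. For $j\in[K]$, define
\[
T_j(t)=\max\big(0,\ a-|t-(2j-1)a|\big).
\]
These functions are $1$-Lipschitz, and they are nonzero on disjoint subintervals of $(0,1/\sqrt n)$. Draw $j_1,\dots,j_n\in[K]$ and a sign $\xi$, uniformly and independently, and let
\[
f(x)=\xi\sum_{i=1}^nT_{j_i}(x_i),\qquad f_\sim(x)=\begin{cases}0&\text{if }|f(x)|\le\eps,\\ f(x)&\text{otherwise.}\end{cases}
\]
Then $\norm{f_\sim-f}_\infty\le\eps$.

For a fixed $x$, the $n$ terms are nonzero independently, each with probability at most $1/K$. If $f_\sim(x)\ne0$, then at least $k+1$ of them are nonzero. Thus
\[
\Pr[f_\sim(x)\ne0]\le(n/K)^{k+1}\le(\eps')^{3c+1/2}.
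\]
Fix the coins of the algorithm, and consider its execution when every answer is $0$. This execution makes a fixed list of at most $(n^2/\eps')^c\le(\eps')^{-3c}$ queries and outputs a fixed function $\wt f_0$. By a union bound, the true execution differs from it with probability at most $\sqrt{\eps'}\le1/8$.

The point $x^*$ with coordinates $x^*_i=(2j_i-1)a$ lies in $\B$, and $f(x^*)=\xi na=2\xi\eps'$. Since $\wt f_0(x^*)$ is independent of $\xi$, we have $|\wt f_0(x^*)-f(x^*)|\ge2\eps'$ with probability at least $1/2$. So the algorithm fails with probability at least $3/8$ over the instance, for every setting of its coins. By averaging, it fails with probability at least $3/8$ on some fixed instance.
\end{proof}

\end{document}
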